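\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bT}{{\bf \Theta}}

\title{Graphical Complexity of Punctured LDGM-LDPC and LDPC Codes Over BISOM Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary linear codes whose bits are punctured independently, each with its own probability, are studied over a binary-input symmetric-output memoryless (BISOM) channel of capacity $0<C<1$. Complexity is measured by the average check-node degree. An upper bound on the rate and a lower bound on the complexity are obtained for every factor graph and every puncturing pattern. The rate bound contains that of Raina and Spasojevi\'c for LDGM-LDPC codes. When the pattern uses $J$ distinct probabilities, the complexity bound is attained under maximum-likelihood decoding, up to an additive constant that depends only on the channel and on $J$. For example, if a chosen fraction $\sigma$ of the bits is never sent, the least average degree at gap $\epsilon$ to capacity is $\ln\frac1{\epsilon+\sigma}/\ln\frac1g+O(1)$, where $g$ is a channel parameter. Thus an arbitrarily small punctured fraction suffices to achieve capacity with bounded complexity. For LDGM-LDPC codes whose layers have comparable sizes, both average degrees are determined to the same accuracy. A second rate bound, also valid for every graph, can be nontrivial for LDGM-LDPC codes whose lower layer is completely punctured.
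\end{abstract}
\begin{IEEEkeywords}
Graphical complexity, puncturing, state nodes, capacity-achieving codes.
\end{IEEEkeywords}

\section{Introduction}

Two quantities are in tension in the design of a sparse-graph code: its gap $\epsilon$ to capacity and the number of edges in its graph. Khandekar and McEliece \cite{khan} proposed to study complexity as a function of the gap. For low-density parity-check (LDPC) codes, Gallager \cite{gall} showed that bounded check degrees force a positive gap. Sason and Urbanke \cite{su} proved that the average check degree must grow like $\ln(1/\epsilon)$ and that this order suffices. Wiechman and Sason \cite{ws} raised the coefficient in the lower bound to $1/\ln(1/g)$, where $g$ is defined in Section \ref{prelims}, and extended the bound to parallel channels in \cite{sw}.

Punctured bits, also called state nodes, change the picture. Pfister, Sason and Urbanke \cite{psu} used them to achieve the capacity of the binary erasure channel (BEC) with bounded complexity. Hsu and Anastasopoulos \cite{hsu} obtained bounded graphical complexity on every BISOM channel under maximum-likelihood (ML) decoding, by placing a low-density generator-matrix (LDGM) code on top of an LDPC code; see also \cite{wain}. Kasai recently proved that MacKay--Neal codes \cite{mackay} with degrees $(\ell,3,3)$, $\ell\ge4$, achieve capacity under optimal decoding \cite{kasai1} and, when spatially coupled, under sum-product decoding \cite{kasai2}. Each of these constructions has at least as many punctured nodes as information bits.

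Less is known about converses. The lower bounds of \cite{psu} concern random puncturing, and that paper asks for bounds that apply to every puncturing pattern. Raina and Spasojevi\'c \cite{rs} applied \cite{sw} to LDGM-LDPC codes whose lower bits are punctured with probability $p$. Their main theorem is an upper bound on the design rate. It gives a lower bound on a weighted average of the check degrees, which stays finite when $1-p$ is proportional to $\epsilon$. No codes that meet the bound are given there. Moreover, the bounds of \cite{sw,rs} say only that the rate is at most the capacity once every check contains a bit that is never sent.

This paper strengthens the theorem of \cite{rs} and supplies matching codes. Suppose that a fraction $\sigma$ of the bits is punctured with probability $p$ and the rest are sent. The least average check degree at gap $\epsilon$, over all binary linear codes and all decoders, is shown to be
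\begin{equation}\label{law}
\frac{\ln\frac1{\epsilon+\sigma}}{\ln\frac1g}
+\frac{\ln\bigl(1+\frac\sigma\epsilon\bigr)}{\ln\frac1{(1-p)g}}+O(1).
\end{equation}
The second term is read as $0$ when $p=1$. The $O(1)$ term is bounded in terms of the channel alone, uniformly in $\epsilon$, $\sigma$ and $p$. The method of \cite{sw,rs} yields the leading term $\ln\frac1\epsilon/\ln\frac1{(1-p)g}$, which can be smaller than \eqref{law} by an unbounded amount. The lower bound is proved for arbitrary patterns, which answers the question of \cite{psu}. It is matched, up to an additive constant, for any fixed number of puncturing probabilities.

Three further results are obtained. For LDGM-LDPC codes with layers of comparable sizes, each of the two average degrees is determined up to an additive constant. Any sequence of unpunctured codes with vanishing block-error probability can be extended to reach capacity, at a cost of linearly many edges and essentially one state node per missing information bit. Finally, every fixed point of erasure density evolution gives a rate bound for every graph, including graphs with short cycles. This last bound can lie strictly below capacity for the codes of \cite{rs} at $p=1$.

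Section \ref{prelims} fixes the notation, and Section \ref{special} expresses the gap through the entropy of the syndrome. Section \ref{punc} states the bounds and the matching constructions. Section \ref{de} gives the fixed-point bound. Sections \ref{concl} and \ref{disc} close the paper, and the longer proofs are in the appendix.

\section{Preliminaries}\label{prelims}

Random vectors are written in bold. Entropies are in bits, $h_2$ is the binary entropy function, and $|v|$ is the Hamming weight of $v$. Matrices are over ${\rm GF}(2)$.

\subsection{The Channel}
A BISOM channel $W$ of capacity $C\in(0,1)$ is fixed throughout. Its output is equivalent to a pair $(\Theta,X+Z)$. Here $(\Theta,Z)$ is independent of the input $X$, $\Theta\in[0,1]$, and $\Pr(Z=1\mid\Theta)=(1-\Theta)/2$ \cite[Ch.~4]{mct}. Put
\[
g=\E\,\Theta^2\in(0,1).
\]
This is the quantity $g_{1,1}$ of \cite{rs}. The following standard series is used:
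\begin{equation}\label{series}
1-h_2\Bigl(\frac{1-\theta}2\Bigr)=\sum_{k\ge1}\alpha_k\theta^{2k},
\quad \alpha_k=\frac1{2k(2k-1)\ln2}.
\end{equation}

\subsection{Punctured Codes}
\begin{mydef}
A \emph{punctured code} consists of an $r\times N$ parity-check matrix $M$ and a \emph{pattern} $(p_1,\dots,p_N)\in[0,1]^N$. A codeword $\bX$ is chosen uniformly. Bit $i$ is punctured independently with probability $p_i$ and is otherwise sent over $W$. The receiver knows which bits were punctured, and its observation is $\bY$.
\end{mydef}
A deterministic pattern has all $p_i\in\{0,1\}$. A punctured bit has $\Theta_i=0$, so position $i$ is a BISOM channel with parameters
\[
C_i=(1-p_i)C,\qquad g_i=(1-p_i)g .
\]
Let $\bar C=\frac1N\sum_iC_i$ and let $R_d=1-r/N$ be the design rate. The average check degree $a$ is the number of ones of $M$ divided by $r$. The number of edges per designed information bit is then $a(1-R_d)/R_d$.

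A sequence of punctured codes with $N\to\infty$ has \emph{gap} $\epsilon$ if $\bar C-R_d\to\epsilon$; the multiplicative gap of \cite{rs} is $\epsilon/\bar C$. The sequence is \emph{reliable} if $H(\bX|\bY)=o(N)$. By Fano's inequality, this holds if the average bit-error probability vanishes on some set of positions that determines the codeword.

\begin{rem}
Dependent rows of $M$ can be deleted, after which $R_d$ is the true rate. Dependent columns among those with $p_i=1$ can also be deleted, after which the other bits determine the codeword. Neither step changes the transmitted code or adds an edge.
\end{rem}

\subsection{LDGM-LDPC Codes}
Let $G$ be $m\times n$ with $na_L$ ones, and let $H$ be $r_H\times m$ with $r_Ha_R$ ones. Following \cite{rs}, the equations
\[
\bX_1=\bX_2G,\qquad \bX_2H^T={\bf 0}
\]
are regarded as $r=n+r_H$ checks on the word $(\bX_1,\bX_2)$ of length $N=n+m$. The bits of $\bX_1$ are always sent, and those of $\bX_2$ are punctured with probability $p$. The usual LDGM-LDPC code is the case $p=1$. Write $g_*=(1-p)g$. After rearrangement, \cite[Theorem~1]{rs} states that a reliable sequence satisfies
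\begin{equation}\label{old}
R_d\le\bar C-\frac{gn+r_H}{2N\ln2}\;
g_*^{\frac{gna_L+r_Ha_R}{gn+r_H}}+o(1).
\end{equation}

\section{The Gap as a Deficit of Syndrome Entropy}\label{special}

Define the \emph{deficit} of a punctured code as
\[
D=r-H(M\bZ\mid\bT)\in[0,r].
\]
The identity in the next lemma is standard and underlies Gallager's argument.

\begin{lem}\label{deficit}
$D=N(\bar C-R_d)+H(\bX|\bY)$. Deleting rows of $M$ does not increase $D$.
\end{lem}
\begin{proof}
Given $\bY=(\bT,\bX+\bZ)$, the vectors $\bX$ and $\bZ$ determine each other. Since $\bX$ is uniform on the code, the posterior of $\bZ$ depends on $\bX+\bZ$ only through its syndrome $M\bZ$. Hence
\[
H(\bX|\bY)=H(\bZ|M\bZ,\bT)=N(1-\bar C)-H(M\bZ|\bT),
\]
which is the identity. Deleting a row lowers $r$ by one and lowers $H(M\bZ|\bT)$ by at most one.
\end{proof}

Thus a reliable sequence has $R_d=\bar C-D/N+o(1)$, and any lower bound on $D$ is an upper bound on the rate for every decoder.

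\section{Puncturing With an Arbitrary Pattern}\label{punc}

\subsection{Bounds on the Rate and the Complexity}
A check $c$ is identified with its set of positions. Empty products equal $1$.

\begin{thm}\label{rate}
For every punctured code and every set $T$ of positions,
\begin{align}
D&\ge\sum_c\sum_{k\ge1}\alpha_k\prod_{i\in c\setminus T}\E\,\Theta_i^{2k}
-\sum_{i\in T}(1-C_i)\notag\\
&\ge\frac1{2\ln2}\sum_c\prod_{i\in c\setminus T}g_i-|T|.\label{main}
\end{align}
\end{thm}
\begin{proof}
The syndrome is a function of the bits $Z_i$, $i\in T$, and of the partial sums $S_c=\sum_{i\in c\setminus T}Z_i$. Therefore
\[
H(M\bZ|\bT)\le\sum_{i\in T}(1-C_i)+\sum_cH(S_c|\bT).
\]
Given $\bT$, the mean of $(-1)^{S_c}$ is $\prod_{i\in c\setminus T}\Theta_i$. The first inequality follows from \eqref{series} and the independence of the $\Theta_i$. The second keeps the term $k=1$.
\end{proof}

The case $T=\emptyset$ is \cite[Proposition~2.1]{sw}. For LDGM-LDPC codes, Jensen's inequality in each layer turns that case into
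\begin{equation}\label{layers}
(2\ln2)\,D\ge n\,g\,g_*^{a_L}+r_H\,g_*^{a_R},
\end{equation}
and one more use of Jensen's inequality gives \eqref{old}. The set $T$ is an elementary addition. It expresses the fact that $|T|$ nodes can supply at most $|T|$ bits of syndrome entropy, however many checks they touch. Using this at all scales at once gives the following bound.

Number the positions so that $g_1\le\dots\le g_N$. Put $w_i=1/\ln(1/g_i)$, with $w_i=0$ if $g_i=0$, and define
\begin{equation}\label{Lambda}
\Lambda(\epsilon)=\int_0^1\frac{w_{\lceil sN\rceil}}{\epsilon+s}\,ds .
\end{equation}

\begin{corr}\label{compl}
Every punctured code with $1\le r\le N$ satisfies
\[
a\ge\Lambda(D/N)-\frac{\ln\bigl((4\ln2)N/r\bigr)}{\ln(1/g)} .
\]
\end{corr}
\begin{proof}
Put $\hat\epsilon=D/N\le1$ and $b=r/(2N\ln2)<1$, and let $d_i$ be the degree of position $i$. For $u\ge0$, apply \eqref{main} to $T=\{i:w_i\le u\}$ and write $|T|=Ns(u)$. Jensen's inequality over the checks gives
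\[
b\exp\Bigl(-\frac1r\sum_{i:w_i>u}\frac{d_i}{w_i}\Bigr)\le\hat\epsilon+s(u).
\]
Let $s^*=\max\{b-\hat\epsilon,0\}$. The sum above is nonnegative, and $s>s(u)$ exactly when $w_{\lceil sN\rceil}>u$. Hence
\[
\frac1r\sum_{i:w_i>u}\frac{d_i}{w_i}\ge
\int_0^{s^*}\frac{{\bf 1}\{w_{\lceil sN\rceil}>u\}}{\hat\epsilon+s}\,ds .
\]
Integrate over $u\ge0$. The left side becomes $\frac1r\sum_{w_i>0}d_i\le a$. The right side becomes the part of $\Lambda(\hat\epsilon)$ over $[0,s^*]$. Since $w_i\le1/\ln(1/g)$, the part over $[s^*,1]$ is at most $\ln(2/b)/\ln(1/g)$.
\end{proof}

\subsection{Codes That Meet the Bound}
\begin{mydef}
A \emph{profile} with $J$ classes consists of probabilities $1\ge q_1>\dots>q_J\ge0$ and positive fractions $\sigma_1,\dots,\sigma_J$ with sum $1$. A sequence of codes has this profile if every $p_i$ is one of the $q_l$ and the fraction of positions with $p_i=q_l$ tends to $\sigma_l$. The \emph{optimal complexity} $a^*(\epsilon)$ is the infimum of $\limsup a$ over reliable sequences with this profile and gap $\epsilon$. It is $\infty$ if there is no such sequence.
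\end{mydef}
Put $s_0=0$, $s_l=\sigma_1+\dots+\sigma_l$ and $\gamma_l=(1-q_l)g$. For a profile, \eqref{Lambda} becomes
\begin{equation}\label{sumform}
\Lambda(\epsilon)=\sum_{l=1}^J\Lambda_l,\qquad
\Lambda_l=\frac{\ln\frac{\epsilon+s_l}{\epsilon+s_{l-1}}}{\ln(1/\gamma_l)} .
\end{equation}
Here $\Lambda_1=0$ if $q_1=1$, and $\Lambda_1=\infty$ if $q_1<1$ and $\epsilon=0$.

\begin{thm}\label{tight}
There is a constant $K$, depending only on $W$, such that for every profile with $J$ classes and every $\epsilon\in[0,\bar C)$,
\[
\Lambda(\epsilon)-\frac{\ln\frac{4\ln2}{1-C}}{\ln(1/g)}
\;\le\;a^*(\epsilon)\;\le\;\Lambda(\epsilon)+KJ .
\]
When $\Lambda(\epsilon)<\infty$, the upper bound is met by codes whose ML block-error probability tends to zero.
\end{thm}
The proof is given in the appendix. Formula \eqref{law} is the case of at most two classes with $q_J=0$. Taking $p=1$ and $\epsilon=0$ there gives the following.

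\begin{corr}
Let $\sigma\in(0,1)$. Among codes in which a fraction $\sigma$ of the bits is never sent and the others are always sent, the optimal complexity at capacity is $\ln(1/\sigma)/\ln(1/g)+O(1)$, with a constant that depends only on $W$. In particular, it is finite for every $\sigma>0$.
\end{corr}

The codes of Theorem \ref{tight} need not have the two-layer form. The next theorem, proved in the appendix, treats that form.

\begin{thm}\label{compound}
For each $\beta\in(0,\frac12]$ there is a constant $K'$, depending only on $W$ and $\beta$, with the following property. Consider LDGM-LDPC codes with puncturing probability $p\in[0,1]$, with $m/N\to\sigma\in[\beta,1-\beta]$ and with gap $\epsilon\in[0,\bar C)$. Assume that the limiting design rate $(\bar C-\epsilon)/\sigma$ of the lower code is at most $1-\beta$. Put
\[
\tau=\frac{\ln(1/\epsilon)}{\ln(1/g_*)},\qquad \tau=0\ \text{ if } p=1 .
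\]
Every reliable sequence has $\liminf\min\{a_L,a_R\}\ge\tau-K'$. If $\tau<\infty$, some sequence with vanishing ML block-error probability has $\max\{a_L,a_R\}\le\tau+K'$.
\end{thm}

\begin{rem}
For fixed $\beta$, the degrees can stay bounded as $\epsilon\to0$ if and only if $1-p\le\epsilon^{\kappa}$ for some $\kappa>0$ and all small $\epsilon$. The linear scaling proposed in \cite{rs} is therefore sufficient, but it is not necessary.
\end{rem}

Theorem \ref{rate} allows each state node to remove at most one bit of deficit. This rate of exchange can be approached from any reliable starting code.

\begin{thm}\label{exchange}
For each $\eta>0$ there is an integer $t$, independent of the channel, with the following property. Let $M$ run through a sequence of full-rank $r\times n$ matrices whose unpunctured codes have vanishing ML block-error probability on $W$ and rate tending to $C-\epsilon_0$, where $\epsilon_0>0$. Then there are matrices
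\[
\begin{pmatrix}M&B\\0&H\end{pmatrix}
\]
with $m=\lfloor(1+\eta)\epsilon_0n\rfloor$ new columns, none of which is sent, such that:
\begin{enumerate}
\item each row of $B$ has at most $t$ ones, and $H$ has at most $(t+4)m$ ones;
\item the ML block-error probability tends to zero, and the rate per transmitted bit tends to $C$.
\end{enumerate}
Any extension of this form with the second property needs $\epsilon_0n-o(n)$ new columns.
\end{thm}
This theorem is also proved in the appendix.

\section{A Rate Bound From Density Evolution Over the BEC}\label{de}

At $p=1$, Theorem \ref{compound} shows that large enough constant degrees achieve capacity. It does not say which small degrees fail, and \eqref{old} reduces there to $R_d\le\bar C+o(1)$. This section gives a bound for that regime.

Put $\delta_i=1-C_i$. Let $\partial i$ and $\partial c$ be the sets of edges at position $i$ and at check $c$. A \emph{fixed point} assigns numbers $x_e,y_e\in[0,1]$ to each edge $e=(i,c)$ so that
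\begin{equation}\label{fp}
x_e=\delta_i\!\prod_{e'\in\partial i\setminus e}\!y_{e'},\qquad
y_e=1-\!\prod_{e'\in\partial c\setminus e}\!(1-x_{e'}).
\end{equation}

\begin{thm}\label{bethe}
For every punctured code and every fixed point,
\begin{align*}
D\ge{}&\sum_c\prod_{e\in\partial c}(1-x_e)+\sum_ex_e(1-y_e)\\
&-\sum_i\delta_i\Bigl(1-\prod_{e\in\partial i}y_e\Bigr).
\end{align*}
The same holds for the graph formed by any subset of the checks.
\end{thm}

The proof is in the appendix. The right side is the Bethe, or replica-symmetric, expression. Bounds of this form are known for random ensembles \cite{mont,mmu} and for the rank of locally tree-like matrices \cite{lel}. Theorem \ref{bethe} assumes neither randomness nor large girth. The idea that positive correlation makes a Bethe approximation one-sided on every graph is familiar from ferromagnetic models \cite{ruo}.

Suppose that $G$ has column weight $a_L$ and row weight $d_G$, and that $H$ has row weight $a_R$ and column weight $d_H$. With $\delta_*=1-(1-p)C$, every solution in $[0,1]^4$ of
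\begin{align*}
x_G&=\delta_*y_G^{d_G-1}y_H^{d_H},& y_G&=1-C(1-x_G)^{a_L-1},\\
x_H&=\delta_*y_G^{d_G}y_H^{d_H-1},& y_H&=1-(1-x_H)^{a_R-1}
\end{align*}
extends to a fixed point, with $x_e=1-C$ on the edges of $\bX_1$. The terms of those edges cancel the terms of their positions. Hence, however the graph is wired,
\begin{align*}
D\ge{}&n\bigl[C(1-x_G)^{a_L}+a_Lx_G(1-y_G)\bigr]\\
&+r_H\bigl[(1-x_H)^{a_R}+a_Rx_H(1-y_H)\bigr]\\
&-m\,\delta_*\bigl(1-y_G^{d_G}y_H^{d_H}\bigr).
\end{align*}

\begin{rem}
Take $p=1$, $C=5/8$, $a_L=2$ and $d_G=3$, so that $m=2n/3$. Keep only the LDGM checks. Then $x_G=9/25$, $y_G=3/5$ is a fixed point, and
\[
\frac Dn\ge\frac{32}{125}+\frac{36}{125}-\frac23\cdot\frac{98}{125}=\frac8{375}.
\]
For every such $G$ and every $H$, a reliable sequence has limiting rate at most $5/8-8/375<0.604$ per transmitted bit. The bound \eqref{old} gives $0.625$.
\end{rem}

\section{Conclusion}\label{concl}
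The rate bound of \cite{rs} has been strengthened and extended to every puncturing pattern. For a fixed number of puncturing probabilities, the resulting complexity bound is optimal up to an additive constant on every BISOM channel with $0<C<1$. For deterministic patterns, and to this accuracy, the gap and the fraction of state nodes matter only through their sum.

\section{Discussion}\label{disc}
Complexity here counts edges. The constructions use exhaustive decoders, and nothing is claimed about iterative decoding. The additive constants in Theorems \ref{tight} and \ref{compound} are not optimized, and the exact least number of edges at capacity remains undetermined. Theorem \ref{bethe} depends on the channel only through its capacity, so it complements Theorem \ref{rate} and does not replace it.

\appendix

\subsection{Two Lemmas on Random Matrices}
A \emph{$t$-sample} from a set $V$ of coordinates is the sum of $t$ independent unit vectors, each chosen uniformly from $V$. Its weight is at most $t$. The \emph{bias} of a word $v$ on $V$ is $\rho=|V|^{-1}\sum_{i\in V}(-1)^{v_i}$. For a $t$-sample $\xi$,
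\begin{equation}\label{sample}
\E(-1)^{\xi\cdot v}=\rho^t .
\end{equation}
Checks made of samples cannot exclude words of very small weight. A second sparse matrix does so, much as the outer code does in \cite{hsu,wain}.

\begin{lem}\label{dist}
For each $\beta\in(0,1]$ there is $\rho_\beta<1$ with the following property. Let $r\ge\beta N$. Let $M_2$ be an $r\times N$ matrix whose columns are independent $4$-samples from the $r$ rows, and let $M_1$ be independent of $M_2$. With probability tending to $1$ as $N\to\infty$, every nonzero $v$ with $(M_1+M_2)v=0$ has $\bigl|1-2|v|/N\bigr|\le\rho_\beta$.
\end{lem}
\begin{proof}
Let $|v|=j\ge1$, and let $R$ be the average of $r$ independent uniform signs. By Fourier inversion, for every $s$,
\begin{align*}
\Pr(M_2v=s)&=2^{-r}\sum_\xi(-1)^{\xi\cdot s}\Bigl(1-\frac{2|\xi|}r\Bigr)^{4j}\\
&\le\E R^{4j}\le\frac{(4j-1)!!}{r^{2j}}\le\Bigl(\frac{4j}r\Bigr)^{2j}.
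\end{align*}
After conditioning on $M_1$, the same bounds hold for $\Pr((M_1+M_2)v=0)$.

Put $\omega_1=\beta^2/96$ and $j_1=\lfloor\omega_1N\rfloor$. Since $\binom Nj\le(3N/j)^j$, the expected number of solutions of weight between $1$ and $j_1$ is at most $\sum_{j=1}^{j_1}(j/(2\omega_1N))^j$. Each term is at most $2^{-j}$ and tends to zero, so the sum tends to zero.

Choose $\omega<1/2$ with $h_2(\omega)=\omega_1$. At most $2^{\omega_1N+1}$ words have $\min\{|v|,N-|v|\}\le\omega N$. Since $\E R^{4j}$ is nonincreasing in $j$, each such word of weight above $j_1$ is a solution with probability at most $(4j_1/r)^{2j_1}\le4^{-j_1}$. Their expected number also tends to zero. Take $\rho_\beta=1-2\omega$.
\end{proof}

\begin{lem}\label{hoeff}
Let a random word have independent coordinates. Let $\rho_1,\dots,\rho_J$ be its biases on nonempty sets $V_1,\dots,V_J$, which may overlap, and put $Q=\max_l|V_l|(\rho_l-\E\rho_l)^2$. Then $\E\exp(Q/4)\le2J+1$.
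\end{lem}
\begin{proof}
Hoeffding's inequality gives $\Pr(Q>x)\le2J\exp(-x/2)$. Insert this into $\E\exp(Q/4)=1+\frac14\int_0^\infty\exp(x/4)\Pr(Q>x)\,dx$.
\end{proof}

\subsection{Proof of Theorem \ref{tight}}
\begin{proof}
A reliable sequence with gap $\epsilon$ has $D/N\to\epsilon$ by Lemma \ref{deficit}, and $r/N\to1-\bar C+\epsilon\in[1-C,1)$. The lower bound follows from Corollary \ref{compl} by passing to the limit in \eqref{sumform}.

For the upper bound, assume $\Lambda(\epsilon)<\infty$. Below, $s_l$, $\Lambda_l$ and $\bar C$ denote the values at length $N$, which converge to those of the profile.

\emph{Step 1: the ensemble.} Let $\rho_0=\max\{\rho_{1-C},(1+g)/2\}$, with $\rho_{1-C}$ from Lemma \ref{dist}. Choose an integer $t_0\ge2$, depending only on $W$, such that for all $t\ge t_0$,
\begin{equation}\label{t0}
(t+1)^2\rho_0^{t-2}\le\tfrac14,\qquad
\zeta:=3g^{t_0}\le\tfrac14(\rho_0-g)^2 .
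\end{equation}
Let $V_l$ be the union of classes $1,\dots,l$. Then $|V_l|=s_lN$, every $i\in V_l$ has $g_i\le\gamma_l$, and $V_J$ contains all positions. Put
\begin{gather*}
t_l=\lceil\Lambda_l\rceil+t_0,\qquad L=N(1-\bar C)+N^{2/3},\\
r=\lceil L+N\epsilon+N^{2/3}\rceil .
\end{gather*}
For large $N$ one has $(1-C)N\le r\le N$, and the gap is $\epsilon$.

Each row of $M_1$ is, independently, the sum over $l$ of independent $t_l$-samples from $V_l$. Let $M=M_1+M_2$, with $M_2$ as in Lemma \ref{dist}. Every realization satisfies
\[
a\le\sum_l\Lambda_l+J(t_0+1)+\frac4{1-C},
\]
so one may take $K=t_0+1+4/(1-C)$.

For a word $v$, let $\rho_l$ be its bias on $V_l$ and put $\Pi(v)=\prod_l|\rho_l|^{t_l}$. Conditioning on $M_2$ and using \eqref{sample},
\begin{equation}\label{coll}
\Pr(Mv=0)\le\Bigl(\frac{1+\Pi(v)}2\Bigr)^r\le2^{-r}\exp(N\Pi(v)).
\end{equation}

\emph{Step 2: a bound on $\Pi$.} Let $\bar\gamma_l\in[0,\gamma_l]$ be the average of $g_i$ over $V_l$, and put $Q(v)=\max_l|V_l|(\rho_l-\bar\gamma_l)^2$. The claim is that
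\begin{equation}\label{key}
|\rho_J|\le\rho_0\quad\Longrightarrow\quad
\Pi(v)\le\tfrac14\bigl(\epsilon+Q(v)/N\bigr).
\end{equation}
Call $l$ \emph{typical} if $|\rho_l|\le\gamma_l(1+1/t_l)$. By the choice of $t_l$, a typical index satisfies
\begin{equation}\label{typ}
|\rho_l|^{t_l}\le3\gamma_l^{t_l}\le\zeta\,\frac{\epsilon+s_{l-1}}{\epsilon+s_l}.
\end{equation}
This also holds when $\gamma_l=0$. If all indices are typical, the product telescopes and $\Pi\le\zeta\epsilon\le\epsilon/4$.

Otherwise let $l$ be the largest index that is not typical, and put $\Delta=|\rho_l|-\gamma_l\in(0,1]$. Then $\Delta>\gamma_l/t_l$, so $|\rho_l|\le(t_l+1)\Delta$. Also $\Delta\le|\rho_l-\bar\gamma_l|$, so
\[
(\epsilon+s_l)\Delta^2\le\epsilon+Q/N .
\]
Applying \eqref{typ} to the indices above $l$, and bounding the factors below $l$ by $1$, gives
\[
\Pi\le(\epsilon+s_l)\,\zeta^{J-l}|\rho_l|^{t_l}.
\]
It remains to show that $\zeta^{J-l}|\rho_l|^{t_l}\le\Delta^2/4$. If $|\rho_l|\le\rho_0$, then
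\[
|\rho_l|^{t_l}\le(t_l+1)^2\Delta^2\rho_0^{t_l-2}\le\Delta^2/4 .
\]
If $|\rho_l|>\rho_0$, then $l<J$ and $\Delta\ge\rho_0-g$, so $\zeta^{J-l}\le\zeta\le\Delta^2/4$. This proves \eqref{key}.

\emph{Step 3: decoding.} A typical-set syndrome decoder is used, as in \cite{mackay}. Let $\imath(z)=-\log_2\Pr(\bZ=z\mid\bT)$. The decoder looks for a unique $z$ with $\imath(z)\le L$ and $Mz=M\bZ$. The variable $\imath(\bZ)$ has mean $N(1-\bar C)$ and is a sum of $N$ independent terms of variance at most $3$. Hence $\Pr(\imath(\bZ)>L)\to0$.

Let $\mathcal V$ be the set of nonzero words with $|\rho_J|\le\rho_0$. By Lemma \ref{dist}, all nonzero codewords lie in $\mathcal V$ with probability $1-o(1)$. Put $\pi(v)=\Pr(Mv=0)$ for $v\in\mathcal V$, and $\pi(v)=0$ otherwise. Up to $o(1)$, the average error probability is at most
\[
\E\sum_{z:\,\imath(z)\le L}\pi(\bZ+z)\le2^L\,\E\,\pi(\bZ+\bZ'),
\]
where $\bZ'$ is an independent copy of $\bZ$ given $\bT$. The coordinates of $\bZ+\bZ'$ are independent, with $\E(-1)^{Z_i+Z_i'}=g_i$. Its bias on $V_l$ therefore has mean $\bar\gamma_l$. By \eqref{coll}, \eqref{key} and Lemma \ref{hoeff}, the right side is at most
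\[
2^{L-r}\exp(N\epsilon/4)(2J+1)\le(2J+1)2^{-N^{2/3}} .
\]
So some realization of $M$ has vanishing block-error probability, and ML decoding does at least as well.
\end{proof}

\subsection{Proof of Theorem \ref{compound}}
\begin{proof}
The lower bound is trivial for $p=1$. Otherwise, note that $n/N$ and $r_H/N$ have limits at least $\beta$ and $\beta^2$, and that $D/N\to\epsilon$. Taking each term of \eqref{layers} separately gives the lower bound with the constant $\ln\frac{2\ln2}{\beta^2g}/\ln\frac1g$.

For the construction, take $L$ and $r$ as in Step 1 above and put $r_H=r-n$. For large $N$ one has $r\le N$, $r_H\ge\beta m/2$ and $m\ge\beta N/2$. Let $\rho_0=\rho_{\beta/2}$. Choose $t_0\ge2$ so that $3g^{t_0}\le1/4$ and $(t+1)^2\rho_0^{t-2}\le\beta/8$ for all $t\ge t_0$. Put $t=\lceil\tau\rceil+t_0$.

The columns of $G$ and the rows of an $r_H\times m$ matrix $M_1$ are independent $t$-samples from the $m$ lower positions. Let $H=M_1+M_2$, with $M_2$ as in Lemma \ref{dist}. Then $a_L\le t$ and $a_R\le t+8/\beta$.

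For $v=(v_1,v_2)$, let $\rho$ be the bias of $v_2$. A nonzero codeword has $v_2\ne0$. By Lemma \ref{dist}, with probability $1-o(1)$ every nonzero codeword has $|\rho|\le\rho_0$. Given $M_2$, the $r$ checks are independent, and $v$ satisfies each with probability at most $(1+|\rho|^t)/2$. Thus \eqref{coll} holds with $\Pi=|\rho|^t$.

Put $Q=m(\rho-g_*)^2$ and assume $|\rho|\le\rho_0$. If $|\rho|\le g_*(1+1/t)$, then $\Pi\le3g_*^t\le\epsilon/4$. Otherwise, with $\Delta=|\rho|-g_*$,
\[
\Pi\le(t+1)^2\rho_0^{t-2}\Delta^2\le\beta\Delta^2/8\le Q/(4N).
\]
So the conclusion of \eqref{key} holds. Step 3 now applies with $J=1$ and with $\mathcal V$ the set of nonzero words that have $|\rho|\le\rho_0$.
\end{proof}

\subsection{Proof of Theorem \ref{exchange}}
The proof uses the small-set expansion form of Bonami's hypercontractive inequality \cite[Ch.~9]{odo}. Let $A\subseteq\{0,1\}^r$, and let $\xi$ have independent coordinates with $\E(-1)^{\xi_i}=\lambda\in[0,1]$. Then
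\begin{equation}\label{sse}
2^{-r}\sum_{s\in A}\Pr(s+\xi\in A)\le\bigl(2^{-r}|A|\bigr)^{2/(1+\lambda)} .
\end{equation}

\begin{proof}
An extension with $m$ new columns has dimension at most $n-r+m$. This proves the last assertion of the theorem.

Put $h=n(1-C)$, $\nu=n^{2/3}$ and $b=r-h-\nu=\epsilon_0n+o(n)$. Let $r_H=m-\lfloor b-3\nu\rfloor$ and $\beta=\eta/(2+2\eta)$. For large $n$, one has $0<b\le m$ and $\beta m\le r_H\le m$. Choose an even $t$ with $3\rho_\beta^{t-2}\le1/4$; it depends only on $\eta$.

The rows of $B$ and of an $r_H\times m$ matrix $M_1$ are independent $t$-samples from the new positions. Let $H=M_1+M_2$, with $M_2$ as in Lemma \ref{dist}. The bounds on the numbers of ones hold, and the dimension is at least $n-r+m-r_H=nC-o(n)$.

Let $\bZ$ be the noise on the old positions. Given $\bT$, choose a most likely noise vector for each syndrome of $M$. Let $\mathcal Z$ consist of those chosen vectors that satisfy $|\imath(z)-h|\le\nu$. The assumption on $M$ and Chebyshev's inequality give $\Pr(\bZ\in\mathcal Z)\to1$. The matrix $M$ is injective on $\mathcal Z$, and the set $A=M\mathcal Z$ has $|A|\le2^{h+\nu}=2^{r-b}$.

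The decoder looks for a unique noise vector $(z,u)$ with $z\in\mathcal Z$ and with the observed syndrome. If $\bZ\in\mathcal Z$, it can fail only if some $v\ne0$ has $Hv=0$ and $M\bZ+Bv\in A$. By Lemma \ref{dist}, it suffices to consider words $v$ whose bias $\rho$ has $|\rho|\le\rho_\beta$.

Fix such a $v$ and put $\lambda=\rho^t\ge0$. Each $z\in\mathcal Z$ has probability at most $2^{\nu-h}$. By \eqref{sample} and \eqref{sse},
\begin{align*}
\Pr(\bZ\in\mathcal Z,\ M\bZ+Bv\in A\mid\bT)
&\le2^{\nu-h+r-2b/(1+\lambda)}\\
&\le2^{2\nu-b+2b\lambda}.
\end{align*}
Independently, $\Pr(Hv=0)\le2^{-r_H}\exp(r_H\lambda)$. By the choice of $t$,
\[
(2b\ln2+r_H)\lambda\le3m\rho^t\le m\rho^2/4 .
\]
Sum over $v$, and apply Lemma \ref{hoeff} to a uniform word of length $m$. The result is at most
\[
3\cdot2^{2\nu-b+m-r_H}\le3\cdot2^{-\nu}.
\]
Hence some realization has vanishing block-error probability. By the converse to the channel coding theorem, its dimension is at most $nC+o(n)$, so its rate tends to $C$.
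\end{proof}

\subsection{Proof of Theorem \ref{bethe}}
\begin{proof}
By Lemma \ref{deficit}, it suffices to treat the full set of checks and to show that $H(\bX|\bY)$ is at least
\begin{equation}\label{U}
\begin{split}
&\sum_i\delta_i\prod_{e\in\partial i}y_e+\sum_ex_e(1-y_e)\\
&\qquad-\sum_c\Bigl(1-\prod_{e\in\partial c}(1-x_e)\Bigr).
\end{split}
\end{equation}

\emph{Step 1: reduction to erasures.} By Mrs.\ Gerber's lemma \cite{wz}, the output entropy of a binary symmetric channel is a convex function of its input entropy. It therefore lies below its chord. Averaging over $\Theta_i$ gives $I(X_i;Y_i)\le C_iH(X_i)$ for every input distribution, with equality for the BEC of capacity $C_i$. Apply this conditionally on all other outputs, and replace the channels by erasure channels one at a time. No replacement increases $H(\bX|\bY)$.

So assume that position $i$ is erased with probability $\delta_i$. Then $H(\bX|\bY)$ is the expected dimension of the space of codewords that vanish at the observed positions.

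\emph{Step 2: cutting an edge.} To \emph{cut} $e=(i,c)$, replace $X_i$ in check $c$ by a new variable $V_e$. Observe $V_e$ through an independent BEC of erasure probability $x_e$, and observe $X_i$ once more through an independent BEC of erasure probability $y_e$.

Let $f_F(z)$ be the expected dimension when the edges of a set $F$ are cut, where $z=(x_e,y_e)_{e\in F}$. It is affine in each coordinate. Its partial derivative in a coordinate is the probability that the corresponding variable is not determined by the other observations. Thus $f_F$ is \emph{admissible}: it is a polynomial whose partial derivatives on the unit cube lie in $[0,1]$ and are nondecreasing in every coordinate.

For an admissible $f$, put $U_f=f-\sum_ex_ey_e$. Let $\mathcal T_f$ be the monotone map that replaces each $x_e$ by $\partial f/\partial y_e$ and each $y_e$ by $\partial f/\partial x_e$. Its fixed points form a compact set, which is nonempty by iteration from $0$. Let $\Phi(f)$ be the maximum of $U_f$ on this set.

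When no edge is cut, $\Phi(f_\emptyset)=H(\bX|\bY)$. When all edges are cut,
\[
f=\sum_i\delta_i\prod_{\partial i}y_e+
\sum_c\Bigl(\sum_{\partial c}x_e-1+\prod_{\partial c}(1-x_e)\Bigr),
\]
the fixed points are the solutions of \eqref{fp}, and $U_f$ is \eqref{U}. So it suffices to prove $\Phi(f_F)\ge\Phi(f_{F\cup e})$ for $e\notin F$.

\emph{Step 3: the inequality at one edge.} Write $(x,y)=(x_e,y_e)$, $f^0=f_{F\cup e}$ and $f^1=f_F+xy$. Both functions are admissible on the same cube. The claim is that
\begin{equation}\label{edge}
x=\frac{\partial f^0}{\partial y},\quad y=\frac{\partial f^0}{\partial x}
\quad\Longrightarrow\quad f^1\ge f^0 .
\end{equation}
Cut $F\cup e$ but omit the two observations belonging to $e$. Let $f^\circ$ be the expected dimension of the resulting space, and project that space onto $(X_i,V_e)$. Let $\pi_{10},\pi_{01},\pi_{11}$ be the probabilities that the projection is the line spanned by the indicated vector. Let $\pi$ be the probability that it is the whole plane. Put $A=\pi_{10}+\pi$ and $B=\pi_{01}+\pi$. Imposing $X_i=V_e$, or adding the two observations, gives respectively
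\begin{align*}
f_F&=f^\circ-A-B+\pi,\\
f^0&=f^\circ-A(1-y)-B(1-x)-\pi_{11}(1-xy).
\end{align*}
The hypothesis of \eqref{edge} says that $A=(1-\pi_{11})x$ and $B=(1-\pi_{11})y$. Therefore
\[
f^1-f^0=\pi+\pi_{11}-(1-\pi_{11})xy .
\]
The events that $X_i$ is undetermined and that $V_e$ is undetermined are increasing in the independent erasures. Such events are positively correlated, by Harris's inequality \cite{harris}. Hence
\[
\pi+\pi_{11}\ge(A+\pi_{11})(B+\pi_{11})\ge xy ,
\]
which proves \eqref{edge}.

\emph{Step 4: monotone iteration.} Let $f$ be admissible, and suppose that $\mathcal T_fz\ge z$ or $\mathcal T_fz\le z$. Then the iterates of $z$ converge monotonically to a fixed point $z'$, and
\begin{equation}\label{mono}
U_f(z')\ge U_f(z).
\end{equation}
Indeed, the gradient of $U_f$ at a point $\tilde z$ is $\mathcal T_f\tilde z-\tilde z$, with the two coordinates of each edge exchanged. If $\mathcal T_fz\ge z$ and $\tilde z$ lies on the segment from $z$ to $\mathcal T_fz$, then $\mathcal T_f\tilde z\ge\mathcal T_fz\ge\tilde z$. So $U_f$ does not decrease along the segment. In the other case both the gradient and the direction are nonpositive, with the same conclusion. Repeating the argument gives \eqref{mono}.

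\emph{Step 5: interpolation.} For $t\in[0,1]$, let $f^t=(1-t)f^0+tf^1$ and $\phi(t)=\Phi(f^t)$. Then $\phi(0)=\Phi(f_{F\cup e})$ and $\phi(1)=\Phi(f_F)$. By compactness, $\phi$ is upper semicontinuous. For $t<1$, every fixed point of $\mathcal T_{f^t}$ satisfies the hypothesis of \eqref{edge}.

Fix $t<1$ and a fixed point $z$ that attains $\phi(t)$. For $0<h\le1-t$, the function $k_h=f^t-hf^0$ is admissible and $\mathcal T_{k_h}z\le z$. Let $z_h$ be the limit of the iterates of $z$ under $\mathcal T_{k_h}$. As $h\downarrow0$, the maps $\mathcal T_{k_h}$ increase, so $z_h$ increases to a fixed point $z_0\le z$ of $\mathcal T_{f^t}$. Letting $h\downarrow0$ in $U_{k_h}(z_h)\ge U_{k_h}(z)$ shows that $z_0$ also attains $\phi(t)$.

Since $z_h\le z_0\le z$, the iterates of $z_0$ under $\mathcal T_{k_h}$ also decrease to $z_h$. By \eqref{mono},
\[
U_{k_h}(z_h)\ge U_{k_h}(z_0)=\phi(t)-hf^0(z_0).
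\]
Next, $f^{t+h}=k_h+hf^1$, so $\mathcal T_{f^{t+h}}z_h\ge z_h$. By \eqref{mono} again,
\[
\phi(t+h)\ge U_{f^{t+h}}(z_h)\ge\phi(t)+h\bigl[f^1(z_h)-f^0(z_0)\bigr].
\]
The bracket tends to $f^1(z_0)-f^0(z_0)$, which is nonnegative by \eqref{edge}. Thus $\phi(t+h)\ge\phi(t)-o(h)$.

For $\eta>0$, the set $\{t:\phi(t)\ge\phi(0)-\eta t\}$ contains $0$ and is closed by upper semicontinuity. By the last inequality, its largest element cannot be less than $1$. Letting $\eta\downarrow0$ gives $\phi(1)\ge\phi(0)$, as required.
\end{proof}

\end{document}
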